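# Tight Sample Complexity of Smooth Q-Learning Algorithms under I.I.D. Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Asynchronous Q-learning with the max, log-sum-exp, or mellowmax operator converges to the fixed point of its Bellman operator under i.i.d. sampling and Robbins–Monro step-sizes. This paper determines how fast that convergence can be. Consider $S$ states, $A$ actions, rewards in $[-1,1]$, effective horizon $H=1/(1-\gamma)$, inverse temperature $\lambda$, and sampling probabilities at least $d_{\min}$. With zero initialization and the best deterministic scalar step-sizes in $[0,1]$, the worst-case number of samples needed to come within expected $\infty$-norm distance $\varepsilon$ of the fixed point is, up to absolute constants,

$$\frac{H^3}{d_{\min}\varepsilon^2}\Big(\ln(SA)+\min\{\lambda\varepsilon,\ H\ln A\}\Big).$$

This holds for $S\ge4$, $2\le A\le S$, $\gamma\ge1/2$, $4\ln A\le\lambda\le\infty$, and $\varepsilon$ below a constant multiple of $H$. The upper bound is attained by the last iterate, with one step-size sequence for all temperatures and accuracies. The lower bound also holds for every deterministic weighted average of the iterates. The first term is the minimax sample complexity over all estimators, so the second is the cost of the algorithm's overestimation.

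**Index Terms**—Reinforcement learning, Q-learning, entropy regularization, sample complexity, lower bounds

## I. INTRODUCTION

Q-learning [1] estimates optimal action values from sampled transitions. Its smooth variants replace the maximum in the update by the log-sum-exp (LSE) operator [2] or the mellowmax operator [3], and one motivation for smoothing is to reduce overestimation. Lee [4] gave a unified ordinary differential equation (ODE) analysis of these algorithms. Under i.i.d. sampling and a scalar Robbins–Monro step-size, each converges almost surely to the fixed point of its own Bellman operator [4, Theorem 3].

That analysis rests on the contraction factor $\gamma$, which is the same at every temperature, so it does not distinguish the smooth algorithms from standard Q-learning. The goal of this paper is to find the best rate that can be attached to that convergence theorem. Write $H=1/(1-\gamma)$, and let $n=SA$ be the number of state-action pairs. Under the conditions in the abstract, and when $H\ln A\ge\ln n$, the answer has three regimes.

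| Inverse temperature | Order of the number of samples |
|---|---|
| $\lambda\varepsilon\le\ln n$ | $H^3\ln n/(d_{\min}\varepsilon^2)$ |
| $\ln n\le\lambda\varepsilon\le H\ln A$ | $\lambda H^3/(d_{\min}\varepsilon)$ |
| $\lambda\varepsilon\ge H\ln A$ | $H^4\ln A/(d_{\min}\varepsilon^2)$ |

For the max operator, the minimax dependence on the horizon is $H^3$ [5]. Wainwright [6] proved an $H^5$ bound for Q-learning. The closest earlier work is that of Li, Cai, Chen, Wei, and Chi [7], who showed that its dependence is $H^4$ up to logarithmic factors. Their lower bound concerns constant and rescaled linear step-sizes. Peng [8] recently gave an $H^4$ bound for Markovian samples in terms of hitting times, with a squared logarithmic factor. The asynchronous results in [7], [8] allow a more general sampling model than ours. In the i.i.d. model, the case $\lambda=\infty$ of our results closes the logarithmic gap. It shows that $H^4$ is multiplied by $\ln A$ alone, while the number of states and the confidence level enter only the $H^3$ term.

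For smooth operators, finite-time upper bounds are given in [9], and averaged iterates are analyzed in [10], [11]. It is also known that the stationary bias under a small constant step-size $\alpha$ is of order $\alpha$ for smooth recursions [12], and can be of order $\sqrt\alpha$ for nonsmooth ones [13]. To our knowledge, matching bounds in the temperature, horizon, and accuracy have not been obtained before.

Our upper bound follows an exponential moment of each table entry. Exponential moments were used for general contractive recursions in [14]. Here they satisfy a linear inequality, because exponentiation linearizes the LSE operator, as in [15]. We center them at an explicit solution of a risk-sensitive Bellman inequality (cf. [16]), which takes the place of the total variance argument of [5]. The lower bound adapts the self-loop examples of [5], [7]. It reveals part of the noise in advance, using the stack-of-rewards model from bandit theory [17], and this allows arbitrary deterministic step-sizes.

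The contributions are the following.

1) We prove a high-probability error bound for every $\lambda\in(0,\infty]$, with one step-size sequence and no burn-in term (Theorem 1).
2) For $\lambda\ge4\ln A$, $\gamma\ge1/2$, $S\ge4$, and $A\ge2$, we construct an example on which no deterministic scalar step-sizes in $[0,1]$ and no deterministic averaging weights improve the overestimation term (Theorem 2).
3) When also $A\le S$, we obtain the sample complexity of the algorithm and that of the best estimator, both up to absolute constants (Theorem 3 and Corollary 1).

The Boltzmann softmax operator, which is also studied in [4], is not treated here.

## II. PRELIMINARIES

### A. Notation

The vector of ones is $\mathbf 1$, and $e_a$ is the $a$-th basis vector. Inequalities between vectors, and scalar functions applied to vectors, are entrywise. The symbols $c,C,c_0,c_1$ denote positive absolute constants, and $c,C$ may change between occurrences. We write $x\asymp y$ if $cy\le x\le Cy$, and we set $1/\infty=0$.

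### B. Markov decision problem and algorithm

Consider a Markov decision problem (MDP) with $S$ states, $A$ actions, transition probabilities $P(s'|s,a)$, rewards $r(s,a,s')$, and discount factor $\gamma\in[0,1)$. Put $n=SA$ and $H=1/(1-\gamma)$. An *instance* is an MDP together with a distribution $d$ on state-action pairs. The following assumption is in force throughout.

**Assumption 1.** The rewards lie in $[-1,1]$, and $d(s,a)\ge d_{\min}$ for all $(s,a)$, where $d_{\min}\in(0,1/n]$ is given. The step-sizes $\alpha_k\in[0,1]$ are deterministic scalars.

---

**Algorithm 1** (the recursion analyzed in [4]). Starting from a deterministic table $Q_0$, repeat for $k=0,1,\ldots$:

1. Independently of the past, draw $(s_k,a_k)\sim d$ and $s_k'\sim P(\cdot|s_k,a_k)$.
2. Leave all other entries unchanged, and set
$$Q_{k+1}(s_k,a_k)=(1-\alpha_k)Q_k(s_k,a_k)+\alpha_k\{r(s_k,a_k,s_k')+\gamma h(Q_k(s_k',\cdot))\}.$$

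---

The operator $h$ is the mellowmax, max, or LSE operator:

$$h^\lambda(x)=\frac1\lambda\ln\Big(\frac1A\sum_{a=1}^Ae^{\lambda x_a}\Big),\qquad h^\infty(x)=\max_a x_a,\qquad h^\lambda_{\rm lse}(x)=h^\lambda(x)+\frac{\ln A}{\lambda}.$$

The Bellman operator $F(Q)(s,a)=\sum_{s'}P(s'|s,a)\{r(s,a,s')+\gamma h(Q(s',\cdot))\}$ is a $\gamma$-contraction in $\|\cdot\|_\infty$. We denote its fixed point by $Q^\lambda$.

**Remark 1.** All theorems below hold for all three operators, and it suffices to prove them for $h^\lambda$ with $\lambda\in(0,\infty]$. Subtracting $\gamma H\ln(A)/\lambda$ from the LSE iterates and fixed point gives mellowmax iterates and the mellowmax fixed point of the same MDP. This transfers the upper bounds. Also, the LSE algorithm with rewards $r-\gamma\ln(A)/\lambda$ is identical to the mellowmax algorithm with rewards $r$. This transfers the lower bounds, which use $r\in[-1/2,0]$ and $\lambda\ge4\ln A$. The lemmas and proofs therefore use $h=h^\lambda$.

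For a sample size $K\ge1$, define

$$m=d_{\min}K,\qquad b_\lambda(m)=\min\Big\{\frac{\lambda H^3}{m},\ \sqrt{\frac{H^4\ln A}{m}}\Big\}.$$

### C. Definitions and lemmas

For a probability vector $\pi\in\mathbb R^A$, let $\mathrm{KL}(\pi)=\sum_a\pi_a\ln(A\pi_a)$. The *Gibbs vector* of $u\in\mathbb R^A$ for $h^\lambda$ is the probability vector $\pi^u$ proportional to $e^{\lambda u}$. For $\lambda=\infty$, it is the point mass at the first maximizer of $u$. The next two lemmas collect standard facts.

**Lemma 1.** *Let $\lambda\in(0,\infty]$.*

1) *The map $h^\lambda$ is convex and monotone, $h^\lambda(0)=0$, and $h^\lambda(x+t\mathbf 1)=h^\lambda(x)+t$. If $0<\nu\le\lambda$, then $h^\nu\le h^\lambda\le h^\nu+\ln(A)/\nu$.*
2) *For every probability vector $\pi$, $h^\lambda(x)\ge\pi^Tx-\mathrm{KL}(\pi)/\lambda$.*
3) *We have $h^\lambda(x)-h^\lambda(u)\ge(\pi^u)^T(x-u)$. For every real $\vartheta$ with $\vartheta<0$ or $\vartheta\ge\lambda$,*
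$$e^{\vartheta(h^\lambda(x)-h^\lambda(u))}\le\sum_a\pi^u_a\,e^{\vartheta(x_a-u_a)}.$$

*Proof.* In the first statement, convexity follows from Hölder's inequality. The comparison follows from Jensen's inequality and $h^\lambda\le h^\infty\le h^\nu+\ln(A)/\nu$. The second statement is the Gibbs variational inequality. In the third, $\pi^u$ is a subgradient at $u$, and Jensen's inequality then gives the case $\vartheta<0$. For $\vartheta\ge\lambda$, the displayed formula is an identity at $\vartheta=\lambda$. Raise that identity to the power $\vartheta/\lambda$ and apply Jensen's inequality. $\square$

By Lemma 1, $F$ is monotone and $F(Q+t\mathbf 1)=F(Q)+\gamma t\mathbf 1$. Iterating $F$ from $U+Ht\mathbf 1$ gives

$$F(U)\le U+t\mathbf 1\quad\Longrightarrow\quad Q^\lambda\le U+Ht\mathbf 1,\tag{1}$$

and the same holds with both inequalities reversed. In particular, $\|Q^\lambda\|_\infty\le H$. Each update of Algorithm 1 is monotone and maps $[-3H,3H]^n$ into itself. Hence

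$$\|Q_0-Q^\lambda\|_\infty\le2H\quad\Longrightarrow\quad\|Q_k-Q^\lambda\|_\infty\le4H\ \text{ for all }k.\tag{2}$$

**Lemma 2.** *Let $Y_1,\ldots,Y_q$, with $q\ge2$, be independent, each the average of $L\ge1$ independent uniform signs. Then*

$$\mu(q,L):=\mathbb E\max_{a\le q}Y_a\ge c_0\min\{1,\sqrt{\ln(q)/L}\}.$$

*Proof.* A sum of $t$ signs is symmetric, with second moment $t$ and fourth moment at most $3t^2$. By the Paley–Zygmund inequality, it is at least $\sqrt{t/2}$ with probability at least $1/24$.

Put $p=\min\{L,\lceil\log_{24}q\rceil\}$, and split the $L$ signs into $p$ groups of size at least $L/(2p)$. This gives $\mathbb P(Y_a\ge\frac12\sqrt{p/L})\ge24^{-p}\ge1/(24q)$. Since $\mathbb EY_1=0$ and $\mathbb P(Y_1\le0)\ge1/2$,

$$\mu(q,L)=\mathbb E\max\Big\{0,\ \max_{a\ge2}Y_a-Y_1\Big\}\ge\tfrac14(1-e^{-1/48})\sqrt{p/L}.\qquad\square$$

## III. EXPONENTIAL MOMENTS OF THE ITERATES

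We first construct tables on either side of the fixed point at which the temporal difference has exponential moment at most one. Define

$$g(x)=12H^2-(x+H)^2.$$

On $[-H,H]$, we have $8H^2\le g\le12H^2$ and $-4H\le g'\le0$.

**Lemma 3.** *Let $\nu\in(0,\infty]$, $0<|\rho|\le1/(16H)$, and $U^{\nu,\rho}=Q^\nu+\rho g(Q^\nu)$. For every $(s,a)$,*

$$\sum_{s'}P(s'|s,a)\exp\Big(\rho\big\{r(s,a,s')+\gamma h^\nu(U^{\nu,\rho}(s',\cdot))-U^{\nu,\rho}(s,a)\big\}\Big)\le1.\tag{3}$$

*Proof.* For $v\in[-H,H]$, put $\kappa(v)=1+\rho g'(v)$. It lies in $[3/4,1]$ if $\rho>0$, and in $[1,5/4]$ if $\rho<0$.

Fix $s'$, and write $x=Q^\nu(s',\cdot)$ and $v=h^\nu(x)$. If $\rho>0$, concavity of $g$ gives

$$U^{\nu,\rho}(s',\cdot)\le(v+\rho g(v))\mathbf 1+\kappa(v)(x-v\mathbf 1).$$

If $\rho<0$, the reverse inequality holds. The convex function $t\mapsto h^\nu(t(x-v\mathbf 1))$ vanishes at $0$ and $1$. It is therefore nonpositive on $[0,1]$ and nonnegative on $[1,\infty)$. For either sign of $\rho$, we obtain

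$$\rho\,h^\nu(U^{\nu,\rho}(s',\cdot))\le\rho v+\rho^2g(v).\tag{4}$$

Next, let $Y=r(s,a,s')+\gamma v$ and $y=Q^\nu(s,a)$. The mean of $Y$ under $P(\cdot|s,a)$ is $y$. Since $|Y|\le H$ and $|Y-v|\le2$,

$$g(Y)\ge g(v)-8H\ge\gamma g(v).$$

Together with (4), this bounds the exponent in (3) by

$$\rho(Y-y)+\rho^2(g(Y)-g(y))=z-\frac{z^2}{\kappa(y)^2},\qquad z:=\rho\kappa(y)(Y-y).$$

We have $|z|\le5/32$, so

$$\ln(1+z)\ge z-\frac{z^2}{2(1-|z|)}\ge z-\frac{16}{27}z^2\ge z-\frac{z^2}{\kappa(y)^2}.$$

The left side of (3) is thus at most the mean of $1+z$, which is one. $\square$

For $\sigma\in\{+1,-1\}$, define the one-sided error

$$\mathcal E_k^\sigma=\max\Big\{0,\ \max_{s,a}\sigma\big(Q_k(s,a)-Q^\lambda(s,a)\big)\Big\}.$$

The following lemma controls it over one interval of iterations.

**Lemma 4.** *Suppose that $\|Q_0-Q^\lambda\|_\infty\le2H$. Let $j\le k$, $\ell>0$, and $\bar\alpha>0$, with $\alpha_t\le\bar\alpha$ for $j\le t<k$. For each $\sigma$, with probability at least $1-ne^{-\ell}$,*

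$$\mathcal E_k^\sigma\le\exp\Big(-\frac{d_{\min}}{2H}\sum_{t=j}^{k-1}\alpha_t\Big)\mathcal E_j^\sigma+16H\sqrt{\bar\alpha\ell}+B_\sigma,$$

*where $B_{-1}=0$ and $B_{+1}=\min\{64\lambda\bar\alpha H^2,\ 16\sqrt{\bar\alpha H^3\ln A}\}$.*

*Proof.* Fix $\theta>0$. If $\sigma=+1$ and $\theta<\lambda$, put $\nu=\theta$ and $\eta=\ln(A)/\theta$. Otherwise, put $\nu=\lambda$ and $\eta=0$. In all cases, $\sigma h^\lambda\le\sigma h^\nu+\eta$, and the third statement of Lemma 1 applies to $h^\nu$ with $\vartheta=\sigma\theta$.

Condition throughout on the samples before step $j$, and define

$$\beta_j=\mathcal E_j^\sigma,\qquad\beta_{t+1}=\Big(1-\frac{d_{\min}\alpha_t}{2H}\Big)\beta_t.$$

We claim that, with probability at least $1-ne^{-\ell}$,

$$\mathcal E_k^\sigma\le\beta_k+64\theta\bar\alpha H^2+H\eta+\ell/\theta.\tag{5}$$

If $\theta\bar\alpha>1/(16H)$, this follows from (2). Assume the contrary, and put $U=U^{\nu,\sigma\theta\bar\alpha}+H\eta\mathbf 1$. By Lemma 1 and (1), $Q^\nu\le Q^\lambda\le Q^\nu+H\eta\mathbf 1$. Therefore

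$$0\le\sigma(U-Q^\lambda)\le(12\theta\bar\alpha H^2+H\eta)\mathbf 1.\tag{6}$$

For a pair $i=(s,a)$, define

$$\xi(i,s')=\sigma\{r(i,s')+\gamma h^\nu(U(s',\cdot))-U(i)\}+\gamma\eta.$$

The shift $H\eta\mathbf 1$ and the last term together contribute $-(1-\gamma)\eta\le0$ to $\xi$. Lemma 3 and Jensen's inequality thus give

$$\sum_{s'}P(s'|i)e^{\theta\alpha_t\xi(i,s')}\le1,\qquad j\le t<k.\tag{7}$$

Let $X_t=\sigma(Q_t-U)-\beta_t\mathbf 1$. We prove by induction that

$$\mathbb Ee^{\theta X_t(i)}\le1\quad\text{for all }i\text{ and all }j\le t\le k.\tag{8}$$

At $t=j$, (6) gives $X_j\le0$. Suppose that (8) holds at $t<k$, and set

$$W_t(s')=\sigma\{h^\nu(Q_t(s',\cdot))-h^\nu(U(s',\cdot))\}-\beta_t.$$

By Lemma 1, $e^{\theta W_t(s')}$ is at most a convex combination of the variables $e^{\theta X_t(s',a)}$. The weights form the Gibbs vector of $U(s',\cdot)$ and are deterministic. Hence $\mathbb Ee^{\theta W_t(s')}\le1$ for each fixed $s'$. By convexity of the exponential,

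$$\mathbb E\exp\big(\theta\{(1-\alpha_t)X_t(i)+\alpha_t\gamma W_t(s')\}\big)\le(1-\alpha_t)+\alpha_t\gamma+\alpha_t(1-\gamma)=1.\tag{9}$$

If the sample at step $t$ is $(i,s')$, then

$$X_{t+1}(i)\le(\beta_t-\beta_{t+1})+(1-\alpha_t)X_t(i)+\alpha_t\gamma W_t(s')+\alpha_t\xi(i,s')-\frac{\alpha_t\beta_t}{H}.$$

If another pair is sampled, then $X_{t+1}(i)=(\beta_t-\beta_{t+1})+X_t(i)$.

Put $v=\theta\alpha_t\beta_t/H$. Then $0\le v\le1$ by (2), and $\theta(\beta_t-\beta_{t+1})=d_{\min}v/2$. The sample is independent of $Q_t$, so (7) and (9) yield

$$\mathbb Ee^{\theta X_{t+1}(i)}\le e^{d_{\min}v/2}\big(1-d(i)+d(i)e^{-v}\big)\le e^{d_{\min}v/2}\big(1-d(i)v/2\big)\le1.$$

This proves (8). Markov's inequality, a union bound over the pairs, and (6) now give (5).

It remains to choose $\theta$. Let $\theta_0=\sqrt\ell/(8H\sqrt{\bar\alpha})$. For $\sigma=-1$, take $\theta=\theta_0$. For $\sigma=+1$, take the better of the following two deterministic choices.

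- If $\lambda<\infty$, the choice $\theta=\max\{\lambda,\theta_0\}$ has $\eta=0$ and gives the first expression in $B_{+1}$.
- The choice $\theta=\sqrt{\ell+H\ln A}/(8H\sqrt{\bar\alpha})$ has $\eta\le\ln(A)/\theta$ and gives the second. $\square$

## IV. CONVERGENCE RATE OF Q-LEARNING AND ITS SMOOTH VARIANTS

We use the rescaled linear step-sizes

$$\alpha_k=\frac{1}{1+(1-\gamma)d_{\min}k/8}.\tag{10}$$

They satisfy the Robbins–Monro conditions in [4], and they do not depend on the operator, the temperature, or the sample size.

**Theorem 1.** *Let $\lambda\in(0,\infty]$ and $\|Q_0-Q^\lambda\|_\infty\le2H$, and run Algorithm 1 with (10). For every $K\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all pairs satisfy*

$$-C\sqrt{\frac{H^3\ln(2n/\delta)}{m}}\le Q_K(s,a)-Q^\lambda(s,a)\le C\sqrt{\frac{H^3\ln(2n/\delta)}{m}}+Cb_\lambda(m).$$

*Consequently,*

$$\mathbb E\|Q_K-Q^\lambda\|_\infty\le C\sqrt{\frac{H^3\ln(2n)}{m}}+Cb_\lambda(m).$$

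*Proof.* Let $M=8H/d_{\min}\ge8$, so that $\alpha_k=M/(k+M)$. For $k\le K$,

$$\exp\Big(-\frac{d_{\min}}{2H}\sum_{t=k}^{K-1}\alpha_t\Big)\le\Big(\frac{k+M}{K+M}\Big)^4.\tag{11}$$

Define $k_p=\max\{0,\lceil2^{-p}(K+M)-M\rceil\}$, and let $J$ be the first index with $k_J=0$. Then $k_0=K$ and $\alpha_{k_p}\le2^p\alpha_K$. For $p<J$, we have $2^{-p}(K+M)>M\ge8$, and hence $k_p+M\le\frac98\,2^{-p}(K+M)$. Thus (11) is at most $2\cdot16^{-p}$ at $k=k_p$.

Put $\ell_0=\ln(2n/\delta)$. For each $p<J$ and both signs, apply Lemma 4 from $k_{p+1}$ to $k_p$, with $\bar\alpha=2^{p+1}\alpha_K$ and $\ell=(p+2)\ell_0$. The total failure probability is at most $2\sum_{p\ge0}\delta2^{-p-2}=\delta$. Chaining the inequalities gives

$$\mathcal E_K^{+1}\le2H\alpha_K^4+C\sum_{p\ge0}16^{-p}2^{p}\sqrt{p+2}\,\Big(H\sqrt{\alpha_K\ell_0}+\min\big\{\lambda\alpha_KH^2,\sqrt{\alpha_KH^3\ln A}\big\}\Big).$$

The same bound without the minimum holds for $\mathcal E_K^{-1}$. The series converges, and the first term is at most $CH\sqrt{\alpha_K\ell_0}$. Since $\alpha_K\le8H/m$, the first assertion follows. Integrating the tail bound gives the second. $\square$

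**Remark 2.** The initialization $Q_0=0$ is admissible for the max and mellowmax operators, and for the LSE operator when $\lambda\ge\ln A$. The induction (8) treats one entry at a time. Theorem 1 therefore also holds, with $d_{\min}=1$, for the synchronous algorithm that updates every entry with a fresh sample at each step.

## V. LOWER BOUNDS AND SAMPLE COMPLEXITY

In this section, we show that both terms in Theorem 1 are necessary in the following range.

**Assumption 2.** $S\ge4$, $A\ge2$, $\gamma\ge1/2$, and $4\ln A\le\lambda\le\infty$.

### A. A family of examples

Let $u\in[-1/4,1/4]^A$ satisfy $h^\lambda(u)=0$. The instance $\mathcal M(u)$ has two absorbing states $s_+,s_-$ and transient states $1,\ldots,S-2$.

- The reward is $0$ at $s_+$ and $-1/2$ at $s_-$.
- At a transient state, action $a$ has reward $-1/4+u_a$. The state is unchanged with probability $\gamma$. Otherwise an *exit* occurs, to $s_+$ or $s_-$ with equal probability.
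- Each pair outside $s_+$ has sampling probability $d_{\min}$. The pairs at $s_+$ share the remaining probability equally.

The rewards lie in $[-1/2,0]$, and Assumption 1 holds. Substitution in the Bellman equation shows that

$$Q^\lambda(s_\pm,a)=-\frac H4\pm\frac H4,\qquad Q^\lambda(s,a)=-\frac H4+u_a\quad\text{for transient }s.$$

### B. Overestimation under arbitrary step-sizes

Consider $\mathcal M(0)$ with $Q_0=0$. Let $Q_k'$ use the same samples as $Q_k$, but start from $Q^\lambda$ at $s_\pm$ and from zero elsewhere. By monotonicity, $Q_k\ge Q_k'$. The entries of $Q_k'$ at $s_\pm$ never change. Define

$$x_k=Q_k'(1,\cdot)-Q^\lambda(1,\cdot),\qquad\tau_k=d_{\min}\alpha_k\le\tfrac18.$$

Then $x_0=(H/4)\mathbf 1$. When $(1,a)$ is sampled, $x_k(a)$ moves a fraction $\alpha_k$ of the way to a target. The target is $\gamma h^\lambda(x_k)$ if there is no exit, and $\pm\gamma H/4$ after an exit to $s_\pm$. Therefore

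$$\mathbb E[x_{k+1}\mid x_k]=(1-\tau_k)x_k+\tau_k\gamma^2h^\lambda(x_k)\mathbf 1.\tag{12}$$

In particular, $\mathbb Ex_k=y_k\mathbf 1$ for a scalar $y_k$. With $\psi(x)=h^\lambda(x)-\mathbf 1^Tx/A\ge0$, we get

$$y_{k+1}=\big(1-(1-\gamma^2)\tau_k\big)y_k+\gamma^2\tau_k\,\mathbb E\psi(x_k),\qquad y_0=H/4.\tag{13}$$

The next lemma shows that the last term is large whenever a unit of the time $\sum\tau_t$ is covered with few samples.

**Lemma 5.** *Let $j<k$ satisfy $\sum_{t=j}^{k-1}\tau_t\ge1$, and let $L\ge2d_{\min}(k-j)/H$ be an integer. Then*

$$\mathbb E\psi(x_k)\ge c\min\Big\{1,\sqrt{\frac{\ln A}{L}},\frac\lambda L\Big\}.$$

*Proof.* Draw an array $\zeta=(\zeta_{a,p})_{a\le A,\,p\ge1}$ of independent uniform signs. Take it independent of the samples before step $j$, of all sampled pairs, and of all exit indicators. From step $j$ onward, let $\zeta_{a,p}$ decide the destination of the $p$-th exit from $(1,a)$. This leaves the law of the samples unchanged.

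Put $Y_a=L^{-1}\sum_{p\le L}\zeta_{a,p}$, and fix an integer $q\in[2,A]$. Given $\zeta$, select the action with the largest $Y_a$ in a uniformly random set of $q$ actions, breaking ties by index. Let $\pi_a$ be the conditional probability of selecting $a$. Then $\pi$ is a function of $(Y_1,\ldots,Y_A)$, and

$$\pi_a\le\frac qA,\qquad\mathbb E\sum_a\pi_aY_a=\mu(q,L).$$

The conditional mean of $\zeta_{a,p}$ given $(Y_1,\ldots,Y_A)$ is $Y_a$ for $p\le L$, and zero otherwise. Hence

$$\mathbb E\sum_a\Big(\pi_a-\frac1A\Big)\zeta_{a,p}=\begin{cases}\mu(q,L),&p\le L,\\0,&p>L.\end{cases}\tag{14}$$

Let $N_{a,t}$ count the exits from $(1,a)$ in steps $j,\ldots,t-1$. It is independent of $\zeta$, and for every $a$ it is binomial with parameters $t-j$ and $d_{\min}/H$. By Markov's inequality, $\mathbb P(N_{a,t}<L)\ge1/2$ for $t\le k$.

Given the past samples and the whole array $\zeta$, the conditional mean of $x_{t+1}(a)$ is

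$$(1-\tau_t)x_t(a)+\tau_t\gamma^2h^\lambda(x_t)+\frac{\gamma\tau_t}{4}\zeta_{a,N_{a,t}+1}.$$

The middle term does not depend on $a$, so it cancels against $\pi-\mathbf 1/A$. By (14), the quantity $z_t=\mathbb E[(\pi-\mathbf 1/A)^Tx_t]$ satisfies

$$z_{t+1}=(1-\tau_t)z_t+\frac{\gamma\tau_t}{4}\mu(q,L)\,\mathbb P(N_{1,t}<L).$$

Moreover, $z_j=0$, because $\pi$ is independent of $x_j$ and $\mathbb Ex_j=y_j\mathbf 1$. It follows that

$$z_k\ge\frac\gamma8\mu(q,L)\Big(1-\prod_{t=j}^{k-1}(1-\tau_t)\Big)\ge\frac{\mu(q,L)}{32}.\tag{15}$$

We claim that, with $c_1=c_0/(32\sqrt2)$,

$$\mathbb E\psi(x_k)\ge c_1\sqrt{w/L}-w/\lambda\qquad\text{for }0<w\le\min\{L,\ln A\}.\tag{16}$$

If $w\ge1$, take $q=\lfloor e^w\rfloor$. Then $\ln q\ge w/2$ and $\mathrm{KL}(\pi)\le\ln q\le w$. The second statement of Lemma 1, together with Lemma 2 and (15), gives (16).

If $w<1$, take $q=2$ and argue in the same way with $\pi'=\mathbf 1/A+\sqrt w(\pi-\mathbf 1/A)$. This multiplies $z_k$ by $\sqrt w$. Since $0\le A\pi_a\le2$, we have $\mathrm{KL}(\pi')\le A^{-1}\sum_a(A\pi'_a-1)^2\le w$, which again gives (16).

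Finally, choose $w=\min\{L,\ln A,c_1^2\lambda^2/(4L)\}$. The right side of (16) is then at least $\frac12c_1\sqrt{w/L}$, which proves the lemma. $\square$

An *averaged output* is a table $\bar Q_K=\sum_{k=0}^K\omega_kQ_k$, where the weights are deterministic, nonnegative, and sum to one. This includes the last iterate and Polyak–Ruppert averages.

**Theorem 2.** *Under Assumption 2, run Algorithm 1 on $\mathcal M(0)$ from $Q_0=0$, with the reward shift of Remark 1 in the LSE case. For every $K\ge1$, every deterministic sequence of scalar step-sizes in $[0,1]$, every averaged output, and every action $a$,*

$$\mathbb E\big[\bar Q_K(1,a)\big]-Q^\lambda(1,a)\ge c\min\{H,b_\lambda(m)\}.$$

*Proof.* Since $Q_k\ge Q_k'$, it suffices to show that $y_k\ge c\min\{H,b_\lambda(m)\}$ for every $k\le K$. We have $1-(1-\gamma^2)\tau_t\ge e^{-4\tau_t/H}$. If $\sum_{t<k}\tau_t\le4H$, then (13) gives $y_k\ge e^{-16}H/4$, as required.

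Otherwise, let $J=\lceil H\rceil$, so that $J+1\le2H$. Going backward from step $k-1$, form consecutive blocks $I_1,\ldots,I_{J+1}$, closing each block as soon as its sum of $\tau_t$ reaches one. Each sum lies in $[1,2]$. All these blocks therefore exist, and their sums total at most $4H$.

Call $p\le J$ *short* if $|I_p|+|I_{p+1}|\le4K/H$. These $J$ lengths sum to at most $2K$, so at least $H/2$ indices are short. If $p$ is short and $t\in I_p$, Lemma 5 applies to the interval from $\min I_{p+1}$ to $t$, with

$$L=\lceil8m/H^2\rceil.$$

Unrolling (13) and keeping only these terms, we obtain

$$y_k\ge e^{-16}\gamma^2\sum_{p\text{ short}}\ \sum_{t\in I_p}\tau_t\,\mathbb E\psi(x_t)\ge cH\min\Big\{1,\sqrt{\frac{\ln A}{L}},\frac\lambda L\Big\}.$$

If $m\ge H^2$, then $L\le9m/H^2$, and the right side is at least $c\min\{H,b_\lambda(m)\}$. If $m<H^2$, then $L\le8$, and it is at least $cH$ by Assumption 2. $\square$

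### C. Comparison with arbitrary estimators

The next theorem shows that the first term of Theorem 1 is statistical, whereas $b_\lambda(m)$ is caused by the algorithm. For the max operator and a generative model, this rate is due to [5]. We give a short proof that is uniform in the temperature.

**Theorem 3.** *For every $\lambda\in(0,\infty]$, there is an estimator $\hat Q$, based on $K$ samples, such that on every instance*

$$\mathbb E\|\hat Q-Q^\lambda\|_\infty\le C\sqrt{H^3\ln(2n)/m}.$$

*Under Assumption 2, every estimator satisfies, on some instance,*

$$\mathbb E\|\hat Q-Q^\lambda\|_\infty\ge c\min\big\{H,\sqrt{H^3\ln(S)/m}\big\}.$$

*Proof.* For the upper bound, let $\hat Q$ be the fixed point of the empirical Bellman operator $\hat F$, in which an unsampled pair is a self-loop with reward zero. Fix $\delta\in(0,1)$, and put $\ell=\ln(3n/\delta)$ and $\rho=\sqrt{\ell/(mH)}$. If $\rho>1/(16H)$, the error is at most $2H\le32\rho H^2$.

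Otherwise, $m\ge256\ell$. By the Chernoff bound, a given pair is sampled fewer than $m/2$ times with probability at most $e^{-m/8}\le e^{-\ell}$. Condition on the sampled pairs, and suppose that pair $i$ occurs $N_i\ge m/2$ times. For each sign $\sigma$, Lemma 3 and Markov's inequality show that, except with probability $e^{-\ell}$,

$$\sigma\big(\hat F(U^{\lambda,\sigma\rho})-U^{\lambda,\sigma\rho}\big)(i)\le\frac{\ell}{\rho N_i}\le2\rho H.$$

All these inequalities hold together with probability at least $1-\delta$. Applying (1) to $\hat F$ gives $\sigma(\hat Q-U^{\lambda,\sigma\rho})\le2\rho H^2\mathbf 1$, and hence $\|\hat Q-Q^\lambda\|_\infty\le14\rho H^2$. Integrating the tail bound proves the first assertion.

For the lower bound, take $u=e_1/4-h^\lambda(e_1/4)\mathbf 1$. Since $\lambda\ge4\ln A$, its Gibbs vector has $\pi^u_1\ge1/2$. Let $\mathcal M_0=\mathcal M(u)$ and

$$\Delta=\min\Big\{1,\sqrt{\frac{H\ln(S-1)}{4m}}\Big\}.$$

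For $1\le j\le S-2$, obtain $\mathcal M_j$ by changing the transition probabilities from $(j,1)$ to $s_\pm$ into $(1-\gamma)(1\pm\Delta)/2$. The fixed point changes only at state $j$, by a vector $x$ satisfying

$$x=\gamma^2v\mathbf 1+\frac{\gamma\Delta}{4}e_1,\qquad v=h^\lambda(u+x)-h^\lambda(u).$$

Lemma 1 gives $v\ge(\pi^u)^Tx\ge\gamma^2v+\gamma\Delta/8$. Therefore $\|x\|_\infty\ge v\ge H\Delta/32$, and the $S-1$ fixed points are pairwise at least $H\Delta/32$ apart.

The relative entropy of the $K$ samples under $\mathcal M_j$ with respect to $\mathcal M_0$ is at most $m\Delta^2/H\le\frac14\ln(S-1)$. By Fano's inequality, if $N$ laws have relative entropy at most $I$ with respect to a common law, every test errs under one of them with probability at least $1-(I+\ln2)/\ln N$. Here this is at least $3/4-\ln2/\ln3>1/10$. Apply it to the test that selects the fixed point nearest to $\hat Q$. On some $\mathcal M_j$, the expected error is then at least $H\Delta/640$. $\square$

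### D. Sample complexity

Fix $S$, $A$, $\gamma$, $d_{\min}$, and the operator. Let $K_{\rm alg}(\varepsilon)$ be the smallest $K\ge1$ for which some deterministic scalar step-sizes in $[0,1]$ and some averaged output of Algorithm 1, started at zero, satisfy $\mathbb E\|\bar Q_K-Q^\lambda\|_\infty\le\varepsilon$ on every instance. Define $K_{\rm opt}(\varepsilon)$ in the same way, allowing every estimator.

**Corollary 1.** *Suppose that Assumption 2 holds, $A\le S$, and $0<\varepsilon\le cH$ for a sufficiently small absolute constant $c$. Then*

$$K_{\rm alg}(\varepsilon)\asymp\frac{H^3}{d_{\min}\varepsilon^2}\Big(\ln n+\min\{\lambda\varepsilon,H\ln A\}\Big),\qquad K_{\rm opt}(\varepsilon)\asymp\frac{H^3\ln n}{d_{\min}\varepsilon^2}.$$

*The last iterate with step-sizes (10) attains the first order. For $\lambda=\infty$, the first formula holds without the condition $A\le S$.*

*Proof.* For $\varepsilon'>0$, the inequality $b_\lambda(m)\le\varepsilon'$ is equivalent to

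$$m\ge\frac{H^3}{\varepsilon'^2}\min\{\lambda\varepsilon',H\ln A\}.$$

Theorems 1 and 3 thus give the upper bounds. Conversely, let $\varepsilon/H$ be smaller than the constants in the lower bounds of Theorems 2 and 3. Accuracy $\varepsilon$ then forces $\sqrt{H^3\ln(S)/m}\le C\varepsilon$ for every estimator, and also $b_\lambda(m)\le C\varepsilon$ for Algorithm 1. If $A\le S$, we have $\ln n\le2\ln S$, and both formulas follow. For the last assertion, use $\ln n\le\ln S+H\ln A$ instead. $\square$

**Remark 3.** In the range of Corollary 1,

$$\frac{K_{\rm alg}(\varepsilon)}{K_{\rm opt}(\varepsilon)}\asymp1+\frac{\min\{\lambda\varepsilon,H\ln A\}}{\ln n}.$$

Algorithm 1 is therefore minimax optimal up to a constant exactly when $\min\{\lambda\varepsilon,H\ln A\}=O(\ln n)$. The gain from smoothing ends at $\lambda\asymp H\ln(A)/\varepsilon$. This is also where the bound $\|Q^\lambda-Q^\infty\|_\infty\le H\ln(A)/\lambda$ begins to guarantee that the smooth fixed point is within order $\varepsilon$ of the optimal Q-function.

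## CONCLUSION

We have determined, up to absolute constants and in the range of Corollary 1, the best worst-case rate in the convergence theorem of [4] for the max, LSE, and mellowmax operators. The error is the sum of a statistical term, which no estimator avoids, and an overestimation term, which grows linearly in the inverse temperature until it reaches that of standard Q-learning. One rescaled linear step-size sequence attains this rate at all these temperatures, and no deterministic scalar step-sizes in $[0,1]$ or averaging weights improve its order. Markovian sampling and step-sizes that depend on the data are not covered by the present proofs.
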